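\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When abstinence increases prevalence\\ in the short and the long run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People choose how often to match with random partners, at a smooth, strictly convex cost. An abstinence campaign lowers the marginal benefit of matching, weakly more for the less eager. In the short run, when infection rates are fixed and higher among the more eager, all campaigns weakly raise prevalence in the partner pool for all populations if and only if the demand for matches is log-concave. In the steady state of a susceptible-infected model, they do so for all costs and disease parameters if and only if the tail of the preference distribution is log-convex. Under random matching, no reduction in activity raises steady-state prevalence in the whole population by more than $(5\sqrt5-11)/2$, about nine percentage points, and this bound is attained.
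\end{abstract}

Persuading people to seek fewer partners changes both how much matching takes place and who does it. If the cautious withdraw faster than the eager, then a random partner becomes more dangerous. \cite{heinsalu2019} shows that a uniformly greater preference for abstinence therefore raises prevalence in the pool of partners and harms everyone, whereas prevention and treatment help. His theorem assumes two types of people, a quadratic cost of matching and fixed infection rates. This paper removes all three assumptions and finds the conditions on primitives under which the conclusion is robust.

In the short run, infection rates are fixed and increase in a person's eagerness to match. What matters then is the shape of individual demand. Consider campaigns that lower the benefit of a match weakly more for the less eager. They raise pool prevalence in every population exactly when the demand for matches is log-concave. For any other demand, there is a population in which a small campaign makes everyone strictly better off, judged by their original preferences.

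In the long run, infection rates adjust to behaviour, so the lower volume of matching works against the worse composition of the pool. What matters then is the shape of the population. Campaigns raise steady-state pool prevalence for all costs and disease parameters exactly when the distribution of eagerness has a log-convex tail, that is, a decreasing hazard rate. With such a tail, a campaign drives so many occasional participants out that those who remain are more active than the original participants were, although nobody has increased their activity. Uniform campaigns always lower pool prevalence exactly when the tail is log-concave.

A riskier pool need not mean more infected people, because the pool also shrinks. The last set of results measures how much the infected share of the whole population can rise in the long run under random matching. No reduction in activity raises it by more than $(5\sqrt5-11)/2\approx0.090$. For a uniform campaign with a quadratic cost and no binding ceiling on activity, the bound is $(3-2\sqrt2)/4\approx0.043$. Both bounds are attained in equilibrium.

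\subsection*{Literature}

The framework is that of \cite{kremer1996}. The closest result is Proposition~3 of \cite{heinsalu2019}.\footnote{The journal version is \cite{heinsalu2021}, of which only the abstract was available for this work. Comparisons and numbering refer to the 2019 text.} That paper identifies the mechanism: the less active cut their matching proportionally more. It remarks that many convex costs have this property and that long-run feedback can reinforce the effect, but does not characterise the costs or give long-run conditions on primitives.

That less activity can cause more infection when behaviour is exogenous goes back to \cite{whitaker1992}, \cite{kremer1994} and \cite{kremer1998}. The last two show that steady-state prevalence may rise when sufficiently inactive people cut back. \cite{muscillo2020} show that removing the same number of contacts from everyone can make a disease endemic if contacts are dispersed enough. \cite{jackson2007} use convexity to show that a mean-preserving spread of contacts raises steady-state infection among partners. The same convexity is used below. The additions here are necessary and sufficient conditions on preferences, valid for equilibrium behaviour and campaigns of any size, and sharp bounds on the damage.

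The comparison of equilibria follows \cite{milgrom1994} and the correspondence principle as in \cite{echenique2002}. The link between log-concavity and monotone ratios under translation is classical \citep{karlin1968,bagnoli2005}.

\section{Search for partners with general types and costs}

There is a unit mass of people with private types $\theta\geq0$. The type distribution is arbitrary, with tail $S(t):=\Pr(\theta>t)$ for $t\geq 0$ and $S(0)>0$. Population averages are denoted by $\E$. A person of type $\theta$ chooses a matching probability, or activity, $i\in[0,1]$ to maximise
\begin{equation}\label{payoff}
 i\,[\theta-a(\theta)-\kappa W]-C(i).
\end{equation}
Here $W$ is the probability that a partner is infected, $\kappa>0$ is the expected loss from an infected partner, and $a$ is a change in preferences, initially zero. The cost $C$ is continuously differentiable on $[0,1]$, with $C(0)=0\leq C'(0)$, and has a continuous, strictly positive second derivative on $(0,1]$.

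The best response is $D(\theta-a(\theta)-\kappa W)$. The \emph{demand} $D(z)$ equals $0$ for $z\leq C'(0)$, equals $1$ for $z\geq C'(1)$, and is the inverse of $C'$ in between. If a fraction $Y(\theta)$ of type $\theta$ is infected, then \emph{pool prevalence} and \emph{population prevalence} are
\begin{equation}\label{pool}
 W=\frac{\E[iY]}{\E[i]},\qquad P=\E[Y].
\end{equation}
Throughout, words such as `increase' and `reduce' are meant weakly.

In the \emph{short run}, $Y$ is a given increasing function. If the pool is empty ($\E[i]=0$), then $W$ is the worst belief $\bar Y:=\operatorname{ess\,sup}Y$. The model of \cite{heinsalu2019} is the short run with two types, $C(i)=\psi i^2$ and $\kappa=1$.

In the \emph{long run}, a susceptible person is infected at rate $\beta iW$, where $\beta>0$. An infected person recovers, or is replaced by a susceptible of the same type, at rate $1$. Write $x:=\beta i$. In steady state $Y=xW/(1+xW)$, so a positive $W$ satisfies~(\ref{pool}) iff the pool is nonempty and
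\begin{equation}\label{steady}
 \E[f_W(x)]=\E[x],\qquad\text{where } f_W(x):=\frac{x^2}{1+Wx}.
\end{equation}
For a nonempty pool, $\E[f_W(x)]$ strictly decreases in $W$ and is below $\E[x]$ at $W=1$. Thus there is at most one positive steady state, and it exists iff $\E[x^2]>\E[x]$. Long-run pool prevalence $\Omega(x)$ is this steady state if it exists, and $0$ otherwise. For $V\in[0,1]$,
\begin{equation}\label{test}
 \Omega(x)>V\quad\Longleftrightarrow\quad \E[f_V(x)-x]>0.
\end{equation}

A preference change $a$ is \emph{order-preserving} if it is continuous and $\theta-a(\theta)$ strictly increases. Only such changes are considered. A \emph{campaign} is a continuous, nonnegative, decreasing $a$, and is \emph{uniform} if $a$ is constant. A \emph{medical intervention} (prevention or treatment) reduces $\kappa$ and $Y$ in the short run, and reduces $\kappa$ and $\beta$ in the long run.

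In either horizon, let $w(V)$ be the pool prevalence generated by the best responses to the belief $V\in[0,1]$. An \emph{equilibrium} is a fixed point $W^*$ of $w$, together with the best responses to it.

\section{The effects of abstinence and treatment in the short and the long run}

Two lemmas prepare the main result. The first is proved in the Appendix.

\begin{lemma}\label{lem:exist}
In both horizons $w$ is continuous, so a lowest and a highest equilibrium exist. Every type prefers an equilibrium with a lower $W^*$.
\end{lemma}

Subscripts $0$ and $1$ refer to the situations before and after a change. Equilibria $W_0$ and $W_1$ \emph{correspond} if both are the lowest, or both are the highest, or $W_1$ is reached from $W_0$ by adjustment. Adjustment moves the belief from $W_0$ in the direction of $w_1(W_0)-W_0$ until it first meets a fixed point of $w_1$. For a small smooth change at an equilibrium with $w'<1$, this is the usual local comparative static. All statements about changes in equilibrium apply to every corresponding pair.

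\begin{lemma}\label{lem:compare}
If $\sgn(w_1(V)-V)\geq\sgn(w_0(V)-V)$ for all $V\leq W_0$, then $W_1\geq W_0$. If the reverse inequality holds for all $V\geq W_0$, then $W_1\leq W_0$.
\end{lemma}
\begin{proof}
Consider the first claim, the second being symmetric. If $W_0$ is the lowest equilibrium, then $w_0(V)>V$ for $V<W_0$, so $w_1$ has no fixed point there. In the other two cases use $w_1(W_0)\geq W_0$: there is a fixed point in $[W_0,1]$, and adjustment does not move down.
\end{proof}

A campaign \emph{backfires} if it increases $W^*$. It then reduces every type's activity. It also reduces every type's payoff under both the original and the new preferences, because the new choice was available before, with safer partners and a greater benefit.

A nonnegative monotone function $G$ is \emph{log-concave} if
\begin{equation}\label{lc}
 G(t+b)\,G(t+s)\geq G(t)\,G(t+s+b)
\end{equation}
for all $t$ in its domain and all $b,s\geq0$. It is \emph{log-convex} if the reverse inequality always holds. These agree with the usual definitions. A log-convex $S$ is positive and continuous. Since $D'/D=1/(iC''(i))$ at an interior choice $i$, demand is log-concave iff $iC''(i)$ increases in $i$.

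The following is the main result.

\begin{prop}\label{prop:main}
1) In the short run, fix $C$ and $\kappa$. Every campaign backfires for every type distribution and every $Y$ iff $D$ is log-concave. In that case, medical interventions reduce $W^*$. If $D$ is not log-concave, then in some two-type population with a unique equilibrium, every small enough uniform campaign $a>0$ strictly reduces $W^*$ and strictly raises both types' payoffs under the original preferences.

2) In the long run, fix the type distribution. Every campaign backfires for all $C$, $\kappa$, $\beta$ iff $S$ is log-convex. In that case, medical interventions reduce $W^*$.

3) In the long run, fix the type distribution. Every uniform campaign reduces $W^*$ for all $C$, $\kappa$, $\beta$ iff $S$ is log-concave. In that case, uniform campaigns also reduce population prevalence.
\end{prop}

The proofs of all propositions are in the Appendix. Part 1 covers every power cost $\psi i^r$ with $r>1$, however close to linear. A cost that fails the condition is given by $C'(i)=i/(1+4i)$.

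Log-convex tails include the Pareto tails $(1+t)^{-r}$ and all mixtures of exponentials. Log-concave tails include the uniform and the truncated normal. With a quadratic cost and uniformly distributed types, a uniform campaign thus raises pool prevalence in the short run and lowers it in the long run. With a heavy tail, a campaign can sustain a disease that would otherwise die out, and strengthening the campaign does not help.

\begin{example}
Take $S(t)=(1+t)^{-3}$, $C(i)=2i^2$, $\kappa=1$, $\beta=2$ and a uniform campaign $a$. At the belief $V$, put $p=a+V$. The share of people with activity above $i<1$ is $S(p+4i)$, so
\[
 \frac{\E[x^2]}{\E[x]}=2\,\frac{\int_0^1 2i\,S(p+4i)\,di}{\int_0^1S(p+4i)\,di}=\frac{2(1+p)}{3+p}.
\]
This exceeds $1$ iff $p>1$. Without a campaign, the unique long-run equilibrium is free of disease. For every $a>1$, the disease is endemic in every equilibrium.
\end{example}

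Some comparative statics need no condition on $D$ or $S$.

\begin{prop}\label{prop:general}
1) In both horizons, a medical intervention increases every type's activity and payoff~(\ref{payoff}), and a uniform campaign reduces them.

2) In the short run, reducing $Y$ alone reduces $W^*$. An order-preserving increase in benefits reduces $W^*$ if it is confined to types with $Y(\theta)\leq W_0$, and increases $W^*$ if it is confined to types with $Y(\theta)\geq W_0$.
\end{prop}

With two types, the low type always has $Y\leq W_0$ and the high type has $Y\geq W_0$. The signs of the effects on $W^*$ in Proposition~3 of \cite{heinsalu2019}, and the changes in activity they imply, are therefore special cases of Propositions~\ref{prop:main} and~\ref{prop:general}.

The next result concerns the number of infected people. It applies to any change after which nobody is more active. This includes every uniform campaign and every campaign that backfires. Its first two parts do not use optimising behaviour.

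\begin{prop}\label{prop:size}
In the long run, suppose everyone's activity weakly falls, with $\beta$ fixed.

1) Population prevalence strictly rises only if $W_0<W_1$ and $W_0<(1-W_1)^2$. In particular, it cannot strictly rise if $W_0\geq(3-\sqrt5)/2$.

2) In all cases $P_1-P_0\leq(5\sqrt5-11)/2$.

3) Suppose the change is caused by a uniform campaign, $C(i)=\psi i^2$, and the constraint $i\leq1$ does not bind. Then $P_1-P_0\leq(3-2\sqrt2)/4$.

All three parts are sharp, already for uniform campaigns in two-type populations with unique equilibria. Every pair $W_0,W_1\in[0,1)$ allowed by part 1 occurs with $P_1>P_0$. The bound in part 2 is attained for every $C$, and the bound in part 3 for every $\psi$.
\end{prop}

In the worst case constructed for part 2, about $62\%$ of people match at a low rate. They dilute the pool just enough to keep the disease from being endemic. The campaign removes them and leaves the behaviour of the rest unchanged. About $24\%$ of the rest are then infected in steady state.

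\section{Discussion}

Two features of the model are questionable in the long run. The loss from infection is linear in activity, although someone who is probably infected already has little to lose from another match \citep{kremer1996}. Matching is also fully random, although people tend to meet others like themselves. Neither feature is needed for campaigns to backfire under a log-convex tail.

To see this, replace~(\ref{payoff}) by $i[\theta-a(\theta)]-\Gamma(i,W)$, where $\Gamma$ is continuous on $[0,1]^2$, strictly increasing in $i$ and increasing in $W$. Convexity is not required, so $\Gamma$ may be the search cost plus a multiple of the probability of being infected. Also let a fraction $\gamma\in[0,1)$ of each person's matches be reserved for people with the same activity, as in the preferred mixing of \cite{jacquez1988}. For $W>0$, the infected fraction is then the solution in $[0,1)$ of
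\begin{equation}\label{preferred}
 Y=x(1-Y)\,[\gamma Y+(1-\gamma)W].
\end{equation}
Pool prevalence is again the positive solution of~(\ref{pool}) if there is one, and $0$ otherwise.

\begin{prop}\label{prop:robust}
In this extended long-run model, if $S$ is log-convex, then equilibria exist, and every campaign increases $W^*$ and reduces every type's payoff under both the original and the new preferences.
\end{prop}

The conditions in Proposition~\ref{prop:main} are necessary for a conclusion to hold across all the remaining primitives. A campaign may backfire in a particular economy without them. For instance, the tail of a distribution with two positive types is neither log-convex nor log-concave, so the long-run effect takes either sign, depending on the cost and the disease. The long-run results compare steady states and do not describe the transition. The bounds in Proposition~\ref{prop:size} are proved for random matching only.

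Survey data on numbers of partners show heavy tails \citep{liljeros2001}. This is suggestive but not a test, because the condition concerns preferences, and observed activity also depends on the cost. The results indicate what to measure before a campaign: how responsiveness varies with activity for the short run, and the hazard rate of the taste for partners for the long run.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Since $D$ is uniformly continuous, best responses are continuous in $V$, uniformly in $\theta$.

In the short run, continuity of $w$ is in doubt only when $V$ rises to the lowest belief at which the pool is empty. The sets of active types are then upper intervals that shrink, up to a null set, to at most one type. If that type has positive mass, then it is almost surely the most active type, so its share of the pool tends to $1$. Its infection rate is $\bar Y$. Otherwise the mass of the active set tends to $0$, so for any $\epsilon>0$ the set eventually lies in the upper interval $\{Y>\bar Y-\epsilon\}$. In both cases $w(V)\to\bar Y$.

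In the long run, let $x_n\to x$ boundedly and almost everywhere, with $\E[x]>0$. For positive $V\neq\Omega(x)$, the number $\E[f_V(x)-x]$ is nonzero and is the limit of $\E[f_V(x_n)-x_n]$. By~(\ref{test}), $\Omega(x_n)\to\Omega(x)$. If $\E[x]=0$ and convergence is uniform, then eventually $x_n\leq1$ almost everywhere, so $\Omega(x_n)=0$.

Thus $w$ is a continuous map of $[0,1]$ into itself, and its fixed points form a nonempty compact set. The maximum of~(\ref{payoff}) decreases in $W$.
\end{proof}

For $p\geq0$, let $\Phi(p)$ be the pool prevalence generated by the activities $D(\theta-p)$. It is continuous by the preceding proof. Under a uniform campaign, $w(V)=\Phi(a+\kappa V)$. A medical intervention reduces $\Phi$ pointwise. In the short run this is clear from~(\ref{pool}). In the long run it follows from~(\ref{test}), because $f_V(\beta i)/\beta$ increases in $\beta$.

Chebyshev's inequality will be used in the following form. If $\mu$ is a finite measure on the real line and $g$, $r$ are bounded and increasing, then
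\begin{equation}\label{cheb}
 \int gr\,d\mu\int d\mu\geq\int g\,d\mu\int r\,d\mu.
\end{equation}
The inequality is reversed if $r$ is decreasing.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Part 1, sufficiency.} Fix $p\geq0$ and a campaign. Put $i_0(\theta)=D(\theta-p)$ and $i_1(\theta)=D(\theta-a(\theta)-p)\leq i_0(\theta)$. If $z<z'$, $D(z)>0$ and $b\geq b'\geq0$, then monotonicity and~(\ref{lc}) give
\[
 \frac{D(z'-b')}{D(z')}\geq\frac{D(z'-b)}{D(z')}\geq\frac{D(z-b)}{D(z)}.
\]
Hence $r=i_1/i_0$ increases on $\{i_0>0\}$. Apply~(\ref{cheb}) with $g=Y$ and $\mu$ the type distribution weighted by $i_0$. It shows that $i_1$ generates a higher pool prevalence than $i_0$ when $\E[i_1]>0$. When $\E[i_1]=0$, the new prevalence is $\bar Y$ and the same holds.

Taking $p=\kappa V$ gives $w_1\geq w_0$, so the campaign backfires by Lemma~\ref{lem:compare}. Taking $a$ constant shows that $\Phi$ increases. A medical intervention therefore satisfies
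\begin{equation}\label{medical}
 w_1(V)=\Phi_1(\kappa_1V)\leq\Phi_0(\kappa_1V)\leq\Phi_0(\kappa_0V)=w_0(V),
\end{equation}
and reduces $W^*$.

\emph{Part 1, necessity.} If $D$ is not log-concave, choose $0<i_L<i_H<1$ with $i_LC''(i_L)>i_HC''(i_H)$. Define
\[
 \sigma(q):=\frac{D(C'(i_H)-q)}{D(C'(i_H)-q)+D(C'(i_L)-q)}.
\]
Near $0$, this function is continuously differentiable with $\sigma'<0$. Take two equally common types with $Y_L=0$, $Y_H=\epsilon$ and $\theta_k=C'(i_k)+\kappa W_0$, where $W_0=\epsilon\sigma(0)$. All equilibria lie in $[0,\epsilon]$. For small $\epsilon>0$ and $a\geq 0$, they solve $W=\epsilon\sigma(a+\kappa(W-W_0))$, whose right side decreases on $[0,\epsilon]$. The equilibrium is thus unique, equals $W_0$ at $a=0$, and satisfies
\[
 \frac{dW^*}{da}=\frac{\epsilon\sigma'}{1-\kappa\epsilon\sigma'}<0.
\]
By the first-order condition, the derivative at $a=0$ of type $k$'s payoff under the original preferences is $-\kappa i_k\,dW^*/da>0$.

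\emph{Parts 2 and 3, sufficiency.} Fix $p\geq0$ and a campaign, define $i_0,i_1$ as above, and put $x_j=\beta i_j$. For $t\geq0$, let $\tau(t)$ solve $\tau-a(\tau)=t$. Then $b(t):=\tau(t)-t=a(\tau(t))$ is nonnegative and decreasing. With $t(i):=p+C'(i)$, the shares of people with activity above $i\in[0,1)$ before and after the campaign are
\begin{equation}\label{tails}
 N_0(i)=S(t(i)),\qquad N_1(i)=S\big(t(i)+b(t(i))\big).
\end{equation}
By Fubini's theorem, for $V\in(0,1]$,
\begin{equation}\label{layer}
 \E[f_V(x_j)-x_j]=\beta\int_0^1g(i)N_j(i)\,di,\qquad g(i):=f_V'(\beta i)-1.
\end{equation}
The function $g$ increases, because $f_V$ is convex.

Let $S$ be log-convex. For $t<t'$,
\[
 \frac{S(t'+b(t'))}{S(t')}\geq\frac{S(t'+b(t))}{S(t')}\geq\frac{S(t+b(t))}{S(t)}>0,
\]
so $r=N_1/N_0$ is positive and increasing. By~(\ref{cheb}) with $d\mu=N_0\,di$, if $\int gN_0>0$, then $\int gN_1>0$. By~(\ref{test}) and~(\ref{layer}), $\Omega(x_1)\geq\Omega(x_0)$. As in part 1, the campaign backfires, $\Phi$ increases, and~(\ref{medical}) holds.

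Let $S$ be log-concave and the campaign uniform. Then $N_1\leq N_0$, and $r$ decreases on $\{N_0>0\}$. By the reversed form of~(\ref{cheb}), if $\int gN_1>0$, then $\int gN_0>0$. Hence $\Omega(x_1)\leq\Omega(x_0)$, and $W^*$ falls by Lemma~\ref{lem:compare}. Everyone's equilibrium activity falls too, by Proposition~\ref{prop:general}, which is proved independently below. So $Y=xW/(1+xW)$ falls for every type.

\emph{Parts 2 and 3, necessity.} Suppose the two sides of~(\ref{lc}) differ for $G=S$ at some $t,s,b$. Then $s,b>0$ and $S(t+b)>0$. By right-continuity, $t$ can be raised slightly, keeping the strict inequality, so that none of $t$, $t+s$, $t+b$, $t+s+b$ is an atom. Put
\[
 r_0=\frac{S(t+s)}{S(t)},\qquad r_1=\frac{S(t+s+b)}{S(t+b)}.
\]
A failure of log-convexity gives $r_1<r_0$, and a failure of log-concavity gives $r_1>r_0$. Take
\[
 \beta=4,\qquad\kappa_n=\frac1n,\qquad C_n'(i)=t+s\,\frac{(2i)^n}{1+(2i)^n}.
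\]
Let $a\in\{0,b\}$. Along any sequence of beliefs, the best response $x$ tends to $0$ if $\theta-a<t$, to $2$ if $t<\theta-a<t+s$, and to $4$ if $\theta-a>t+s$. By the continuity of $\Omega$ shown for Lemma~\ref{lem:exist}, $w_j$ converges uniformly to the constant $V$ that solves
\[
 (1-r_j)[f_V(2)-2]+r_j[f_V(4)-4]=0.
\]
The root lies in $[1/2,3/4]$, where the second bracket strictly exceeds the first, so the root strictly increases in $r_j$. For large $n$, all equilibria before and after the uniform campaign $b$ are therefore strictly ordered in the same way as $r_0$ and $r_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
1) With a constant $a$, activities and payoffs decrease in $p=a+\kappa W$. The equilibrium values of $p$ are the fixed points of the bounded continuous map $T(p)=a+\kappa\Phi(p)$. A uniform campaign raises $T$ pointwise, so it raises the lowest and highest fixed points, as in Lemma~\ref{lem:compare}. Adjustment starts at $a+\kappa W_0\geq p_0$ and moves in the direction of $T_1(p)-p$. It cannot pass below $p_0$, because $T_1(p_0)\geq p_0$. Symmetrically, a medical intervention lowers $T$, and adjustment starts at $\kappa_1W_0\leq p_0$ and cannot pass above $p_0$.

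2) Reducing $Y$ reduces $w$ pointwise, so Lemma~\ref{lem:compare} applies. For the other claims, note that $w(V)-V$ has the sign of $\E[i(Y-V)]$ when the pool is nonempty.

Extra activity by types with $Y\leq W_0$ reduces this expectation at every $V\geq W_0$. If the old pool is empty at $V$, then $w_0(V)=\bar Y\geq w_1(V)$. Extra activity by types with $Y\geq W_0$ increases the expectation at every $V\leq W_0$. If the old pool is empty at such a $V$, then it is empty at $W_0$, so $W_0=\bar Y$ and $w_1(V)=\bar Y=w_0(V)$. Lemma~\ref{lem:compare} gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Write $x,W,P$ for the initial values and $x',W',P'$ for the final ones, so $x'\leq x$. Put $m=\E[x]$ and $m'=\E[x']$. If $W'\leq W$, then every infection rate falls and there is nothing to prove. Assume $\Delta:=W'-W>0$.

Averaging $Y=Wx(1-Y)$ and using~(\ref{pool}) gives
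\begin{equation}\label{P}
 P=W(1-W)m,\qquad P'=W'(1-W')m'.
\end{equation}
By~(\ref{test}) and Jensen's inequality, $m\geq\E[f_W(x)]\geq f_W(m)$, so $(1-W)m\leq1$. The same holds for the final values. Define
\[
 y:=\frac1{1-W'},\qquad\alpha:=\frac{m'}{y}\in(0,1],\qquad\text{so that }P'=\alpha W'.
\]
Under the probability weights $x'/m'$, the variable $z=x'/(1+W'x')$ has mean $1$, by~(\ref{steady}). Moreover $x'=z/(1-W'z)$, which equals $y$ at $z=1$. For $0\leq c\leq W'$, the quantity $x'/(1+cx')=z/(1-(W'-c)z)$ is convex in $z$. Jensen's inequality therefore gives
\begin{equation}\label{J}
 \E[x'h(x')]\geq m'h(y)
\end{equation}
if $h(x)=x/(1+cx)$ with $0\leq c\leq W'$, and also if $h$ is increasing and convex.

\emph{Part 1.} By~(\ref{J}) with $c=W$,
\begin{equation}\label{volume}
 m\geq\E[f_W(x)]\geq\E[f_W(x')]\geq\frac{m'y}{1+Wy}=\frac{m'}{1-\Delta}.
\end{equation}
Substituting in~(\ref{P}) yields
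\begin{equation}\label{first}
 P'-P\leq\frac{m'\Delta\,[(1-W')^2-W]}{1-\Delta}\leq\Delta(1-W).
\end{equation}
The last step uses $m'(1-W')\leq1$ and $1-W'\leq(1-W)(1-\Delta)$. Thus $P'>P$ requires $W<(1-W')^2<(1-W)^2$, which implies $W<(3-\sqrt5)/2$.

\emph{Part 2 when $W=0$.} Put $B=(5\sqrt5-11)/2$. Here $\E[x^2]\leq\E[x]$, that is, $\E[(x-\frac12)^2]\leq\frac14$. The function $h(x)=\max\{x-\frac12,0\}^2/x$, with $h(0)=0$, is increasing and convex. By $x'\leq x$ and~(\ref{J}),
\[
 \tfrac14\geq\E[x'h(x')]\geq\alpha\,(y-\tfrac12)^2.
\]
Hence $P'=\alpha W'\leq W'(1-W')^2/(1+W')^2$. The right side is largest at $W'=\sqrt5-2$, where it equals $B$.

\emph{Part 2 when $W>0$.} This case reduces to the previous one through an auxiliary population. Put $u=x/(1+Wx)$ and $u'=x'/(1+Wx')\leq u$. Replace each person by a mass $1+Wx'$ whose activity falls from $u$ to $u'$, and a mass $W(x-x')$ whose activity falls from $u$ to $0$. The total mass is $1+Wm$. By~(\ref{steady}),
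\begin{align*}
 \E[(1+Wx)u^2]&=\E[f_W(x)]=m=\E[(1+Wx)u],\\
 \E[(1+Wx')f_\Delta(u')]&=\E[f_{W'}(x')]=m'=\E[(1+Wx')u'].
\end{align*}
So pool prevalence in the auxiliary population rises from $0$ to $\Delta$, and its final mean activity is $m'/(1+Wm)$. The previous case gives $\Delta(1-\Delta)m'\leq B(1+Wm)$. By~(\ref{volume}), $m-m'\geq\Delta m$. Therefore
\begin{align*}
 P'-P&=\Delta(1-\Delta)m'-2W\Delta m'-W(1-W)(m-m')\\
 &\leq B+Wm\,[B-\Delta(1-W)].
\end{align*}
This proves the bound if $\Delta(1-W)\geq B$. Otherwise~(\ref{first}) proves it.

\emph{Part 3.} Now $x'=\max\{x-t,0\}$ with $t=\beta(a+\kappa\Delta)/(2\psi)$. Write $f=f_W$ and $\delta=m-m'=\E[\min\{x,t\}]\leq t$. Pointwise,
\[
 f(x)=f(x'+t)-f(t)+f(\min\{x,t\}).
\]
By convexity, $f(x'+t)-f(t)\geq f(x'+\delta)-f(\delta)$ and $\E[f(\min\{x,t\})]\geq f(\delta)$. Hence $m\geq\E[f(x)]\geq\E[f(x'+\delta)]$.

The second divided difference of $f$ at $s_1,s_2,s_3$ is $\prod_j(1+Ws_j)^{-1}$. With $A=1+W\delta$, this gives
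\[
 f(x'+\delta)=f(\delta)+f'(\delta)x'+\frac{x'}{A^3}\cdot\frac{x'}{1+(W/A)x'}.
\]
Applying~(\ref{J}) with $c=W/A$ yields $m\geq(1-\alpha)f(\delta)+\alpha f(y+\delta)$. Since $m=\delta+\alpha y$, subtracting $f(m)$ and using the divided difference at $\delta,m,y+\delta$ gives
\[
 \frac{m\,[1-(1-W)m]}{1+Wm}\geq\frac{\alpha(1-\alpha)y^2}{A(1+Wm)(A+Wy)}.
\]
Put $M=(1-W)m\leq1$ and $\rho=A/y+W$. The inequality becomes
\begin{equation}\label{var}
 \alpha(1-\alpha)\leq M(1-M)\,\rho\,\frac{\rho-W}{1-W}.
\end{equation}
Also $M>m/y\geq\alpha(1+\delta/y)$. Therefore $\alpha<M\leq1$ and
\[
 P'-P=\alpha W'-WM\leq\alpha(1-\rho).
\]
If $\rho\geq1$, the bound holds. If $\rho<1$, then $(\rho-W)/(1-W)\leq\rho$, so~(\ref{var}) gives $0<\alpha(1-\alpha)\leq M(1-M)\rho^2$. Together with $\alpha<M$, this forces $\alpha<1/2$ and $\rho\geq2\sqrt{\alpha(1-\alpha)}$. Write $\alpha=(1-\cos\phi)/2$ with $\phi\in(0,\pi/2)$. Then
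\[
 P'-P\leq\frac{(1-\cos\phi)(1-\sin\phi)}2=\frac{(\sin\phi+\cos\phi-1)^2}4\leq\frac{3-2\sqrt2}4.
\]

\emph{Sharpness.} In each construction there are two types, and the high type has mass $\alpha$.

For part 2, take $y=(3+\sqrt5)/4$ and $\alpha=(2y-1)^{-2}$, and let $(x_L,x_H)$ fall from $(\frac12,y)$ to $(0,y)$. Initially $\E[x^2]=\E[x]$, so $W=P=0$. Finally $W'=\sqrt5-2$ and $P'=B$. For any $C$ and $\kappa$, these profiles are equilibria when $\beta=y$, $\theta_L=a=C'(1/(2y))$ and $\theta_H=a+\kappa+C'(1)$.

For parts 1 and 3, let $(x_L,x_H)$ fall from $(\delta,y+\delta)$ to $(0,y)$. For part 3, take $y=\sqrt2$, $\delta=1-1/\sqrt2$ and $\alpha=(2-\sqrt2)/4$. Then $\E[x^2]=\E[x]=1/2$, so $P=0$, while $P'=(3-2\sqrt2)/4$.

For part 1, given $W<W'<1$ with $W<(1-W')^2$, put $y=1/(1-W')$ and $e(x)=f_W(x)-x$. For small $\delta>0$ we have $e(\delta)<0<e(y+\delta)$, so some $\alpha\in(0,1)$ makes $\E[e(x)]=0$. The initial pool prevalence is then $W$. As $\delta\to0$, we have $\delta/\alpha\to e(y)$, so $m/m'\to1+e(y)/y=1/(1-\Delta)$. Hence $(P'-P)/m'$ tends to $\Delta[(1-W')^2-W]/(1-\Delta)>0$.

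The last two constructions are equilibria for $C(i)=\psi i^2$ with
\[
 \beta=2(y+\delta),\qquad\theta_k=\kappa W+\frac{2\psi x_k}{\beta},\qquad a=\frac{2\psi\delta}{\beta}-\kappa\Delta,
\]
where $x_k$ is the initial activity. The constraint $i\leq1$ is slack, and $a>0$ for small $\kappa$.

It remains to show uniqueness. Each profile above satisfies~(\ref{steady}) at its pool prevalence, and the left side of~(\ref{steady}) has a strictly negative derivative in $W$. By the implicit function theorem, $\Omega$ is locally the positive part of a smooth function of $(x_L,x_H)$, hence locally Lipschitz. As the belief ranges over $[0,1]$, the best responses stay within $O(\kappa)$ of the profile and have Lipschitz constant $O(\kappa)$. For small $\kappa$, both $w_0$ and $w_1$ are thus contractions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
For $V\in(0,1]$, let $Y(x,V)$ solve~(\ref{preferred}) with $W=V$, and redefine $f_V(x)=xY(x,V)/V$. If $\gamma=0$, this is the function in~(\ref{steady}). If $\gamma>0$, solving a quadratic equation gives
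\[
 f_V(x)=\frac{\sqrt{L(x)^2+4\gamma(1-\gamma)Vx^2}-L(x)}{2\gamma V},\qquad L(x):=1+[(1-\gamma)V-\gamma]x.
\]
The square root is the Euclidean norm of a nonvanishing affine function of $x$, so $f_V$ is smooth and convex, with $f_V(0)=0$. For $x>0$, equation~(\ref{preferred}) reads
\[
 \frac{(1-\gamma)V}{Y}=\frac1{x(1-Y)}-\gamma.
\]
So both $Y$ and $V/Y$ strictly increase in $V$. Thus $f_V(x)$ is continuous and strictly decreasing in $V$, and $f_1(x)<x$. It follows that~(\ref{test}) holds for $V\in(0,1]$. As in Lemma~\ref{lem:exist}, $\Omega$ is continuous under bounded almost everywhere convergence to a profile with $\E[x]>0$.

Fix a belief. The payoff has strictly increasing differences in $i$ and $z=\theta-a(\theta)$, so every selection of best responses increases in $z$. The best response is therefore unique except at countably many $z$. It is $0$ for $z\leq0$ and tends to $1$ as $z\to\infty$. Since $S$ is continuous and positive, almost everyone has a unique best response and the pool is nonempty. By the maximum theorem, best responses converge almost everywhere when beliefs converge. Hence $w$ is continuous and equilibria exist.

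For $i\in[0,1)$, let $t(i)\in[0,\infty)$ be the infimum of the $z$ whose best response exceeds $i$. This threshold increases in $i$ and does not depend on the campaign. With it, (\ref{tails}) and~(\ref{layer}) hold as before. The argument for log-convex $S$ in the proof of Proposition~\ref{prop:main} gives $w_1\geq w_0$, and Lemma~\ref{lem:compare} gives $W_1\geq W_0$. Payoffs fall under both preferences by revealed preference, because $a\geq0$ and $\Gamma$ increases in $W$.
\end{proof}

\end{document}
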